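# NONDEGENERACY AND APPROXIMATE LINEARIZATION OF SEMIDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondegenerate semidefinite constraint becomes linear after a local change of variables. This paper determines when a single change of variables, arbitrarily close to the identity, makes it linear and nondegenerate at all feasible points. The data are smooth and real symmetric, the feasible set is compact, and the size of the linear constraint is unrestricted. The conditions, which are necessary and sufficient, are convexity and a sum of squares property of a curvature form. Convexity alone suffices in the $C^\infty$ topology up to dimension five, and in the $C^1$ topology up to dimension eight. Both bounds are sharp.

**Key words.** nondegeneracy, semidefinite programming, spectrahedra, reparameterization, sums of squares

**AMS subject classifications.** 90C22, 90C31, 52A27

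## 1. Introduction.

Let $G$ be a smooth ($C^\infty$) mapping from an open set $\mathcal O\subset\mathbb R^m$ into the space $S^{p\times p}$ of real symmetric matrices, and consider the problem

$$\min_{x\in\mathcal O} f(x)\quad\text{s.t. } G(x)\succeq0. \tag{1.1}$$

Its feasible set $\Phi$ is assumed to be nonempty and compact. When the point $x$ is understood, we write $G'_h:=DG(x)h$ and $G''_h:=D^2G(x)(h,h)$. Let the columns of $E$ be an orthonormal basis of $\operatorname{Ker}G(x)$, and let $k$, the *corank*, be their number. A point $x\in\Phi$ is *nondegenerate* if $h\mapsto E^TG'_hE$ maps $\mathbb R^m$ onto $S^{k\times k}$ [4, 17]. We call $G$ nondegenerate if all feasible points are.

Bonnans and Shapiro [4, Theorem 2.2 and Example 4] showed that near a nondegenerate point a $C^1$ change of variables turns the constraint into a fixed linear one. With $C^{1,1}$ changes of variables they deduced Lipschitzian stability of nonisolated solutions [4, Theorem 3.2]. Their coordinates are chosen separately near each solution and may be far from the original ones. We ask whether one change of variables, close to the identity, can serve for the whole feasible set.

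A *nondegenerate spectrahedron* is the feasible set of a nondegenerate affine mapping $L$, of any size. We say that $\Phi$ is *$C^1$-approximable* if there are $C^1$ diffeomorphisms $T_n$ of $\mathbb R^m$ such that every $T_n(\Phi)$ is a nondegenerate spectrahedron and $T_n-\mathrm{id}$ tends to zero uniformly, together with its derivative. It is *$C^{1,1}$-approximable* if, moreover, the Lipschitz constants of $DT_n$ tend to zero. It is *$C^\infty$-approximable* if the $T_n$ are smooth and all derivatives of $T_n-\mathrm{id}$ tend to zero uniformly. These notions are much stronger than Hausdorff approximation, which is always possible for convex sets by polytopes, because $T_n$ must match the two boundaries stratum by stratum.

For nondegenerate $G$ we characterize all three properties (Theorems 4.1 and 4.2). The last two coincide. Each property amounts to convexity of $\Phi$ together with a pointwise sum of squares condition, introduced in the next section. Section 3 constructs the linear constraints, and section 5 finds the dimensions in which convexity is enough.

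Earlier work concerns exact representation. Helton and Vinnikov [9] showed that a spectrahedron must be rigidly convex, which excludes even the set $x_1^4+x_2^4\le1$. Sums of squares conditions on Hessians are sufficient for representation with additional variables [8, 12], and forms that are not sums of squares obstruct it [15]. Recently the Choi–Lam form was used to construct a hyperbolicity cone that is not a spectrahedron [13]. Our necessary conditions are related to the tangent argument there, in which bilinear squares are also extracted from a linear constraint. To our knowledge no converse of the kind proved here, and no characterization of the smooth limits of nondegenerate spectrahedra, was known.

## 2. Curvature at nondegenerate points.

Call two matrix-valued mappings *equivalent* if one is obtained from the other by smooth congruences and by adding or deleting positive definite diagonal blocks. This preserves the feasible set, the corank and nondegeneracy. Near $x\in\Phi$, a Schur complement gives an equivalent mapping of size $k$ that vanishes at $x$. Such a mapping is said to be *reduced* at $x$.

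If $x$ is nondegenerate, the reduced mapping is a submersion. Hence the tangent cone to $\Phi$ is $\{h:E^TG'_hE\succeq0\}$, and the feasible points of corank $k$ form a manifold with tangent space

$$M_x:=\{h:E^TG'_hE=0\}.$$

Let $\Sigma$ be the cone of biquadratic forms in $(h,v)$ that are sums of squares of bilinear forms. Its interior consists of the forms having a positive definite Gram matrix. For $x\in\Phi$, with $G=G(x)$ and its pseudoinverse $G^\dagger$, put

$$V_x:=\{(h,v):Gv=0,\ E^TG'_hv=0\},\qquad \sigma_x(h,v):=-v^TG''_hv+2v^TG'_hG^\dagger G'_hv. \tag{2.1}$$

The last term is the familiar curvature term of semidefinite programming [17] for the multiplier $vv^T$.

**DEFINITION 2.1.** *The* SOS condition *holds at $x$ if $\sigma_x$ agrees on $V_x$ with an element of $\Sigma$. The* strict SOS condition *holds if this element can be taken in $\operatorname{int}\Sigma$. The* tangential SOS condition *holds if the restriction of $\sigma_x$ to $M_x\times\operatorname{Ker}G(x)$ is a sum of squares of bilinear forms.*

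The SOS condition implies the tangential one, since $M_x\times\operatorname{Ker}G(x)\subset V_x$. Both are invariant under equivalence. Indeed, $(h,v)\in V_x$ iff there is a smooth curve $v(t)$ with $v(0)=v$ and $G(x+th)v(t)=O(t^2)$, and then $-\sigma_x(h,v)$ is the second derivative of $v(t)^TG(x+th)v(t)$ at $t=0$. By (2.1), *affine mappings satisfy the SOS condition*, and hence so do their reductions.

We need three elementary observations.

(a) For any set $Z$, the restrictions to $Z$ of the elements of $\Sigma$ form a cone closed under pointwise convergence. To see this, choose a basis $b_i$ of the restricted bilinear forms and points $z_j\in Z$ with $b_i(z_j)=\delta_{ij}$. The values at the $z_j$ are the diagonal entries of the Gram matrices in this basis, which therefore stay bounded.

(b) Let $G$ be nondegenerate and reduced at $x$, with $k\geq 1$. Denote by $V_x^+$ the set of $(h,v)$ with $\|v\|=1$, $G'_h\succeq0$ and $\operatorname{Ker}G'_h=\mathbb Rv$. For each unit $v$, the corresponding $h$ form a nonempty open subset of $\{h:G'_hv=0\}$. If $(h,v)\in V_x^+$ and $e(t)$ is bounded, perturbation of the simple eigenvalue $0$ of $G'_h$ gives, as $t\downarrow0$,

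$$\lambda_{\min}\big(G(x+th+\tfrac12t^2e(t))\big)=\tfrac12t^2\big[v^TG'_{e(t)}v-\sigma_x(h,v)\big]+o(t^2). \tag{2.2}$$

(c) Let a $C^1$ diffeomorphism $T$ map $\Phi$, near $x$, onto the feasible set of $R$, where $G$ and $R$ are nondegenerate and reduced at $x$ and $T(x)$. The surjections $DG(x)$ and $DR(T(x))DT(x)$ pull back the positive semidefinite cones to the same tangent cone. So they have the same kernel, and they differ by a linear automorphism of the positive semidefinite cone, which is a congruence [16]. Thus $G$ and $R$ have the same size and, after a constant congruence of $R$,

$$DR(T(x))\,DT(x)=DG(x). \tag{2.3}$$

The next lemma converts the strict SOS condition into concavity. Modifying the defining functions for this purpose is an idea of Helton and Nie [8]; we use the parallel sum [2]. Let $\rho(x):=\rho_0-\|x\|^2$ be positive on $\Phi$. For $\delta>0$ and $x\in\Phi$ put

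$$q_{\delta,x}(h,v):=-v^TG''_hv+\frac{2\|h\|^2\|Gv\|^2}{\delta\rho^2}+2r^T(G+\delta\rho I)^{-1}r,\qquad r:=G'_hv-\frac{\rho'_h}{\rho}Gv.$$

**LEMMA 2.2.** *Let $G$ be nondegenerate.*

(i) *For $x\in\Phi$ and a biquadratic form $b$, the form $\sigma_x+b$ agrees on $V_x$ with an element of $\operatorname{int}\Sigma$ iff $q_{\delta,x}+b\in\operatorname{int}\Sigma$ for some $\delta>0$. In particular, this property is open in $(x,b)$.*

(ii) *If the strict SOS condition holds throughout $\Phi$, then near $\Phi$ the mapping $G$ is equivalent to a mapping $F$ such that $-v^TF''_hv$ belongs to $\operatorname{int}\Sigma$ at every point of $\Phi$.*

*Proof.* (i) On $V_x$ the vector $r$ lies in the range of $G$, so $\sigma_x-q_{\delta,x}$ agrees there with an element of $\Sigma$. This proves sufficiency.

Conversely, let $P_0:=EE^T$, and let $\ell_a$ be the components of $\sqrt2\rho^{-1}h\otimes Gv$ and of $\sqrt{2/\rho}\,P_0r$. They are bilinear in $(h,v)$, and

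$$q_{\delta,x}=q_*+\delta^{-1}\sum_a\ell_a^2+O(\delta),\qquad q_*:=-v^TG''_hv+2r^TG^\dagger r.$$

We claim that a biquadratic form vanishing on $V_x$ can be written as $\sum\ell_ac_a$ with $c_a$ bilinear. Modulo the components of $h\otimes Gv$ we may assume $v\in\operatorname{Ker}G=\mathbb R^k$. By nondegeneracy there are linear coordinates $h=(H,y)$, $H\in S^{k\times k}$, in which the remaining $\ell_a$ are multiples of the components of $Hv$. The complex zero set of $Hv$ has two irreducible components: $\{v=0\}$, and the closure of a vector bundle over $\{v\neq0\}$. Both have codimension $k$, and both contain real points where the Jacobian has rank $k$. So the ideal is a generically reduced complete intersection, hence radical, and its real zeros are Zariski dense. The claim follows by taking bihomogeneous parts.

Since $q_*=\sigma_x$ on $V_x$, we obtain $q_*+b=s+\sum\ell_ac_a$ with $s\in\operatorname{int}\Sigma$. Hence

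$$q_{\delta,x}+b=s+\sum_a\big(\delta^{-1/2}\ell_a+\tfrac12\delta^{1/2}c_a\big)^2+O(\delta),$$

which lies in $\operatorname{int}\Sigma$ for small $\delta$.

(ii) As $\delta$ decreases, $q_{\delta,x}$ increases by elements of $\Sigma$. By (i) and compactness, one $\delta$ gives $q_{\delta,x}\in\operatorname{int}\Sigma$ for all $x\in\Phi$. Near $\Phi$ put $F:=\delta\rho\,G(G+\delta\rho I)^{-1}$, which is smoothly congruent to $G$. We have

$$v^TFv=\min_u\{u^TGu+\delta\rho\|v-u\|^2\},$$

with minimizer $u=\delta\rho(G+\delta\rho I)^{-1}v$ and $v-u=Gu/(\delta\rho)$. Differentiating this minimum twice gives $-v^TF''_hv=q_{\delta,x}(h,u)$. Since $v\mapsto u$ is a linear isomorphism, (ii) follows. □

We also need a global form of [4, Theorem 2.2]. Its proof is the standard homotopy argument of singularity theory [11].

**LEMMA 2.3.** *Let $G$ be nondegenerate, let $N\subset\mathcal O$ be a compact neighborhood of $\Phi$, and let $G_n\to G$ in $C^\infty(N)$. For large $n$ there are smooth diffeomorphisms $T_n$ of $\mathbb R^m$, tending to the identity in $C^\infty$, such that $T_n(\Phi)=\{x\in N:G_n(x)\succeq0\}\subset\operatorname{int}N$ and $G_n$ is nondegenerate on this set.*

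*Proof.* Nondegeneracy means that $\Lambda(h,A):=G'_h+A^TG+GA$ maps $\mathbb R^m\times\mathbb R^{p\times p}$ onto $S^{p\times p}$. This holds on a compact neighborhood $N_1\subset\operatorname{int}N$ of $\Phi$. Choose a smooth $\chi$, supported in $\operatorname{int}N_1$ and equal to $1$ on an open set $N_0\supset\Phi$.

Put $G^t:=G+t(G_n-G)$. For large $n$ and all $t\in[0,1]$, the corresponding map $\Lambda^t$ is onto throughout $N_1$, and $\Phi^t:=\{x\in N:G^t(x)\succeq0\}\subset N_0$. Let $(h^t,A^t)$ be the least norm solution of $\Lambda^t(h,A)=G-G_n$. It is smooth and tends to zero in $C^\infty$.

Along a trajectory of $\chi h^t$ lying in $N_0$ we have $\frac d{dt}G^t=-(A^t)^TG^t-G^tA^t$, so $G^t$ changes by congruences. Thus a trajectory that is in $\Phi^t$ at one time is in $\Phi^t$ at all times. Take $T_n$ to be the time-one map. □

## 3. Construction of linear constraints.

By a diagonal argument, if $T_j\to\mathrm{id}$ in one of our three senses and every $T_j(\Phi)$ is $C^\infty$-approximable, then $\Phi$ is approximable in that sense. We use this without further mention. Maps that tend to the identity only on a ball around $\Phi$ are extended by a cutoff.

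**PROPOSITION 3.1.** *If $G$ is nondegenerate, $\Phi$ is connected, and the strict SOS condition holds throughout $\Phi$, then $\Phi$ is $C^\infty$-approximable.*

*Proof.* We first represent the constraint exactly by an affine family of operators on a Hilbert space, and then truncate.

*Step 1: a polynomial constraint.* Take $F$ from Lemma 2.2(ii). It is matrix concave near each point of $\Phi$. So $\Phi$ is closed, connected and locally convex, and hence convex by the Tietze–Nakajima theorem. After scaling, $\Phi\subset\operatorname{int}N$, where $N:=[-\frac12,\frac12]^m$. Put $\Omega:=[-1,1]^m$.

Choose $\eta>0$ such that $-v^TF''_hv\in\operatorname{int}\Sigma$ at all points within $2\eta$ of $\Phi$, and extend $F$ smoothly from that set to $\mathbb R^m$. Let $\kappa$ be smooth, with $\kappa=0$ on $(-\infty,0]$ and $\kappa''>0$ on $(0,\infty)$. The convex function

$$\omega(x):=\int_{\|a\|=1}\kappa\big(a\cdot x-\max_{y\in\Phi}a\cdot y-\eta\big)\,da$$

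vanishes within $\eta$ of $\Phi$ and has a positive definite Hessian elsewhere. Subtracting a large multiple of $\omega I$ from $F$, we obtain

$$-v^TF''_hv\in\operatorname{int}\Sigma\quad\text{at every point of }\Omega. \tag{3.1}$$

The new feasible set in $\Omega$ is convex and coincides with $\Phi$ near $\Phi$, so it equals $\Phi$. By polynomial approximation in $C^\infty(\Omega)$ and Lemma 2.3, we may assume that $F$ is a polynomial.

*Step 2: an identity.* We construct a polynomial $mp\times mp$ matrix $Q(x,w,z)$, with $p\times p$ blocks $Q_{ij}$, such that

$$Q(x,w,z)^T=Q(x,z,w),\qquad Q(x,z,z)\succ0\ \text{ for }x,z\in\Omega, \tag{3.2}$$

and such that

$$\ell(x,w,z):=F(x)+\sum_{i,j}(w_i-x_i)\,Q_{ij}(x,w,z)\,(z_j-x_j) \tag{3.3}$$

is *affine in $x$*. Write $a:=w-x$ and $b:=z-x$, and start with

$$Q^0_{ij}:=-\iint_{s,t\ge0,\ s+t\le1}\partial_i\partial_jF(x+sa+tb)\,ds\,dt.$$

For $Q=Q^0$, integration in $s$ shows that (3.3) equals

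$$F(z)+\int_0^1DF((1-t)w+tz)(x-z)\,dt.$$

This is the Kergin interpolant of $F$ at $w,z$ [10], and it is affine in $x$.

The matrix $Q^0(z,z,z)$ is a Gram matrix of $-\frac12v^TF''_hv$. By (3.1) it becomes positive definite after adding a Gram matrix $K(z)$ of the zero form, that is, a symmetric matrix with $K_{ij}=-K_{ji}$. By a partition of unity and the Weierstrass theorem, $K$ can be chosen polynomial, with $Q^0(z,z,z)+K(z)\succ0$ on $\Omega$. Put

$$Q_{ij}:=Q^0_{ij}+K_{ij}\big(\tfrac{w+z}2\big)+\lambda\big[(a\cdot b)\delta_{ij}-b_ia_j\big]I.$$

The second term contributes nothing quadratic in $x$ to (3.3), and the third contributes zero. So $\ell$ is affine in $x$. The symmetry in (3.2) is clear.

Now let $w=z$. If $a=0$, then $Q\succ0$ by the choice of $K$. If $a\ne0$, the third term is positive semidefinite with kernel $a\otimes\mathbb R^p$. On this kernel the form of $K$ vanishes, and that of $Q^0$ is positive definite by (3.1). So $Q\succ0$ for large $\lambda$. By monotonicity in $\lambda$ and compactness, one $\lambda$ works for all $x,z\in\Omega$.

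*Step 3: an operator constraint.* Let $J$ be the forward shift on real $\ell^2$, with first basis vector $e_0$. For $\frac12<\theta\le1$ put $Z:=\frac12(J^*+\theta^2J)$. Let $Z_i$ be the copy of $Z$ acting on the $i$th factor of $\mathcal H:=(\ell^2)^{\otimes m}$. For a matrix polynomial $g=\sum g_{\alpha\beta}w^\alpha z^\beta$ define, as in the hereditary calculus [1],

$$g[Z]:=\sum Z^{*\alpha}Z^\beta\otimes g_{\alpha\beta}.$$

By (3.2) the operator $Q(x,\cdot,\cdot)[Z]$ is self-adjoint, and it is norm continuous in $(x,\theta)$. For $\theta=1$ the $Z_i$ are commuting self-adjoint contractions, so by (3.2) and the spectral theorem it is uniformly positive definite for $x\in N$. Fix $\theta<1$ for which this is still true.

For $|t|<\theta$ we have $2(Z-t)=J^*B_t$, where

$$B_t:=I-2tJ+\theta^2J^2=(I-\alpha J)(I-\bar\alpha J),\qquad|\alpha|=\theta.$$

Thus $\|B_t^{-1}\|\le(1-\theta)^{-2}$. The kernel of $Z-t$ is spanned by $B_t^{-1}e_0$, which is smooth in $t$, and

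$$2\|(Z-t)\xi\|=\operatorname{dist}(B_t\xi,\mathbb Re_0)\ge(1-\theta)^2\operatorname{dist}(\xi,\operatorname{Ker}(Z-t)). \tag{3.4}$$

Let $\psi(x)\in\mathcal H$ be the normalized tensor product of the vectors $B_{x_i}^{-1}e_0$, and put $U(x)v:=\psi(x)\otimes v$. The family $\mathcal L(x):=\ell(x,\cdot,\cdot)[Z]$ is affine in $x$, and (3.3) gives

$$\mathcal L=I\otimes F+W,\qquad W(x):=\sum_{i,j}(Z_i-x_i)^*\,Q_{ij}(x,\cdot,\cdot)[Z]\,(Z_j-x_j).$$

The orthogonal projections onto the kernels of the $Z_i-x_i$ commute, and their product is $UU^*$. Hence (3.4) yields $\gamma>0$ such that

$$WU=0,\qquad W\succeq\gamma(I-UU^*)\qquad\text{on }N. \tag{3.5}$$

*Step 4: truncation.* Choose a compact neighborhood $N_0\subset\operatorname{int}N$ of $\Phi$ on which $F\succeq-\frac\gamma2I$. By (3.5), $\mathcal L+\gamma UU^*\succeq\frac\gamma2I$ on $N_0$.

Let $\mathcal H_n$ be increasing finite dimensional subspaces with dense union, and let $\Pi_n$ be the orthogonal projection onto $\mathcal H_n\otimes\mathbb R^p$. Let $L_n$ be the compression of $\mathcal L$ to this space. It is an affine symmetric matrix. Define $U_n$ like $U$, using the normalized projection of $\psi$ onto $\mathcal H_n$. Each derivative of $\psi$ has compact range on $N_0$, so $U_n\to U$ in $C^\infty(N_0)$. For large $n$, therefore,

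$$A_n:=L_n+\gamma U_nU_n^*\succeq\tfrac\gamma4I\quad\text{on }N_0,$$

and each derivative of $A_n^{-1}$ is bounded in operator norm independently of $n$. The two Schur complements of $\begin{pmatrix}A_n&U_n\\U_n^*&\gamma^{-1}I\end{pmatrix}$ show that on $N_0$ the mapping $L_n$ is equivalent to

$$F_n:=\gamma^{-1}I-U_n^*A_n^{-1}U_n.$$

By (3.5), $A_nU_n=U_n(F+\gamma I)+R_n$, where $R_n:=\Pi_nW(U_n-U)\to0$ in $C^\infty(N_0)$. It follows that

$$F_n=\gamma^{-1}I-(I-U_n^*A_n^{-1}R_n)(F+\gamma I)^{-1}\longrightarrow\gamma^{-1}F(F+\gamma I)^{-1}$$

in $C^\infty(N_0)$. The limit is equivalent to $F$. Lemma 2.3 gives $T_n\to\mathrm{id}$ such that

$$T_n(\Phi)=\{x\in N_0:L_n(x)\succeq0\}\subset\operatorname{int}N_0,$$

with $L_n$ nondegenerate on this set. Since $\{x:L_n(x)\succeq0\}$ is convex, it has no other points. □

## 4. Approximation theorems.

Strictness will be obtained by bending the feasible set. Suppose that $G$ is nondegenerate, $\Phi$ is convex and $0\in\operatorname{int}\Phi$. For $y\in\Phi$ the vector $-y$ is interior to the tangent cone. Hence the form

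$$\beta_y(v):=-v^T(DG(y)y)v$$

is positive definite on $\operatorname{Ker}G(y)$.

Let $\tau$ be smooth and $C^1$-close to $1$ on a ball around $\Phi$. Put $T_\tau(y):=y/\tau(y)$ and $G^\tau:=G\circ T_\tau^{-1}$. Let $x=T_\tau(y)$, and let $d$ and $e$ be the first two derivatives of $y(t):=T_\tau^{-1}(x+th)$ at $0$. Differentiating $y(t)=\tau(y(t))(x+th)$ twice gives

$$e=\frac{2\tau'_d}{\tau}\,d+\frac{\tau''_d}{\tau-D\tau(y)y}\,y.$$

The pair $(h,v)$ belongs to the set (2.1) for $G^\tau$ iff $(d,v)\in V_y$, and then $v^TG'_dv=0$. For such pairs the curvature form of $G^\tau$ is therefore

$$\sigma^\tau_x(h,v)=\sigma_y(d,v)+\frac{\tau''_d\,\beta_y(v)}{\tau-D\tau(y)y}. \tag{4.1}$$

We now come to the main results.

**THEOREM 4.1.** *Let $G$ be smooth and nondegenerate, with nonempty compact feasible set $\Phi$. The following are equivalent:* (i) *$\Phi$ is $C^\infty$-approximable;* (ii) *$\Phi$ is $C^{1,1}$-approximable;* (iii) *$\Phi$ is convex and the SOS condition holds at every point of $\Phi$.*

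*Proof.* Suppose (iii) holds, and take $\tau:=1+\varepsilon\|y\|^2$. On $V_y$ the last term of (4.1) agrees with $\|d\|^2$ times a positive definite form in $v$, which is an element of $\operatorname{int}\Sigma$. So Proposition 3.1 applies to $G^\tau$. Letting $\varepsilon\downarrow0$ gives (i). Clearly (i) implies (ii).

Suppose (ii) holds. Then $\Phi$ is a Hausdorff limit of convex sets, and so is convex. At interior points the SOS condition is trivial. Fix a boundary point $x$ and assume that $G$ is reduced there.

Let $R_n$ be a reduction at $T_n(x)$ of the affine mapping describing $T_n(\Phi)$, normalized as in (2.3). Put $A_n:=DT_n(x)$, and let $\varepsilon_n$ be the Lipschitz constant of $DT_n$. Since $R_n$ satisfies the SOS condition, its curvature form at $(A_nh,v)$ agrees on $V_x$ with some $s_n\in\Sigma$.

Let $(h,v)\in V_x^+$ and $e\in\mathbb R^m$, and put $x(t):=x+th+\frac12t^2e$. Then

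$$T_n(x(t))=T_n(x)+tA_nh+\tfrac12t^2\big(A_ne+e_n(t)\big),\qquad\limsup_{t\downarrow0}\|e_n(t)\|\le\varepsilon_n\|h\|^2.$$

Apply (2.2) to $G$ along $x(t)$ and to $R_n$ along $T_n(x(t))$. The two curves are feasible for the same $t$, and $v^TG'_ev$ can be any real number. Hence

$$|\sigma_x(h,v)-s_n(h,v)|\le\|DG(x)\|\,\|A_n^{-1}\|\,\varepsilon_n\|h\|^2\to0.$$

By observation (a), $\sigma_x$ agrees on $V_x^+$ with some $s\in\Sigma$. For fixed $v$ both are quadratic forms in $h$, so by (b) they agree on $V_x$. □

**THEOREM 4.2.** *Let $G$ be smooth and nondegenerate, with nonempty compact feasible set $\Phi$. Then $\Phi$ is $C^1$-approximable iff it is convex and the tangential SOS condition holds at every point of $\Phi$. In that case the $T_n$ can be chosen smooth.*

*Proof. Sufficiency.* Call $y\in\Phi$ *good* for $\tau$ if $\sigma_y(d,v)+\frac12\tau''_d\beta_y(v)$ agrees on $V_y$ with an element of $\operatorname{int}\Sigma$. The good points form a relatively open set by Lemma 2.2(i), and they remain good when a convex function is added to $\tau$. By (4.1) and Proposition 3.1, it suffices to find convex functions $\tau$, arbitrarily $C^1$-close to $1$, for which all points are good.

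Start with $\tau=1+\varepsilon\|y\|^2$ and use downward induction on $k\ge1$. Interior points are always good. Suppose all points of corank greater than $k$ are good. The points of corank $k$ that are not good then form a compact set $K$.

For $y\in K$ split $d=d_1+d_2$, with $d_1\in M_y$ and $d_2\perp M_y$. On $\mathbb R^m\times\operatorname{Ker}G(y)$, the form $\sigma_y(d_1,v)+\varepsilon\|d\|^2\beta_y(v)$ has a positive definite Gram matrix. The difference $\sigma_y(d,v)-\sigma_y(d_1,v)$ is a sum of products of components of $d_2\otimes v$ with bilinear forms. Completing squares shows that

$$\sigma_y(d,v)+\big(\varepsilon\|d\|^2+c\|d_2\|^2\big)\beta_y(v)$$

agrees on $V_y$ with an element of $\operatorname{int}\Sigma$ for large $c$. By Lemma 2.2(i) and compactness, one $c$ works on $K$. So it is enough to add to $\tau$ a $C^1$-small convex function $\zeta$ with $\zeta''_d\ge2c\|d_2\|^2$ on $K$.

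Cover $K$ by finitely many open sets in which the corank $k$ manifold is the zero set of a submersion $g_j$. Take smooth $\chi_j\ge0$, compactly supported in these sets, with $\sum\chi_j>0$ on $K$. Put

$$\zeta(y):=\mu\Big(c_0\|y\|^2+\sum_j\chi_j(y)\sqrt{\delta^2+\|g_j(y)\|^2}\Big).$$

Uniformly in $\delta\in(0,1]$, the square roots and their gradients are bounded on the supports, and their Hessians are bounded below. So there is $c_0$, independent of $\delta$ and $\mu>0$, such that $\zeta$ is convex and

$$\zeta''_d\ge\frac\mu\delta\sum_j\chi_j\|Dg_j\,d\|^2\quad\text{on }K.$$

The $C^1$ norm of $\zeta$ on the ball is $O(\mu)$. Choosing first $\mu$ and then $\delta$ small completes the induction.

*Necessity.* Convexity follows as before. Let $G$ be reduced at a boundary point, taken as the origin, and choose linear coordinates $(y,H)$ in which $DG(0)(y,H)=H$. Locally the manifold $\{G=0\}$ is a graph $H=g(y)$ with $Dg(0)=0$. We identify $D^2g(y)$ with the biquadratic form $v^TD^2g(y)(h,h)v$. Differentiating $G(y,g(y))=0$ twice shows that $D^2g(0)$ is the tangential restriction of $\sigma_0$.

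By (c), $T_n$ maps this manifold onto an open piece of the corank $k$ manifold of the affine constraint. Over a fixed neighborhood of $0$, the image is thus the graph of a smooth $g_n$, and $g_n\to g$ in $C^1$.

Fix a small $\varepsilon>0$. Let $R$ be a reduction of the affine constraint at $(y,g_n(y))$, normalized as in (2.3). For $y$ in a ball depending only on $\varepsilon$, and for large $n$, the partial derivative $D_HR$ at this point is within $\varepsilon$ of the identity. Differentiating $R(\cdot,g_n(\cdot))=0$ twice, and using the SOS condition for $R$, we find that $D_HR\circ D^2g_n(y)\in\Sigma$.

The cone $\Sigma$ is closed and pointed, so some linear functional satisfies $\nu(s)\ge\|s\|$ on $\Sigma$. It follows that $D^2g_n(y)$ belongs to

$$\Sigma_\varepsilon:=\{b:\operatorname{dist}(b,\Sigma)\le c_1\varepsilon\,\nu(b)\},$$

where $c_1$ depends only on the dimensions. This is a closed convex cone. Mollifying and passing to the limit gives $D^2g(0)\in\Sigma_\varepsilon$. Since $\varepsilon$ is arbitrary, $D^2g(0)\in\Sigma$. □

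Theorem 4.1 gives a global, nearly isometric version of the reparameterized problem (2.7) of [4]. Let $G(x,u)$ be smooth in $x\in\mathbb R^m$ and a finite dimensional parameter $u$. Suppose that the feasible sets $\Phi(u)$ are uniformly bounded, and that $G(\cdot,u_0)$ is nondegenerate and satisfies (iii). The construction in Lemma 2.3 depends smoothly on $u$. Hence, for every $\varepsilon>0$ and for $u$ near $u_0$, minimizing $f(\cdot,u)$ over $\Phi(u)$ is equivalent to

$$\min_z f(T(z,u),u)\quad\text{s.t. }L(z)\succeq0. \tag{4.2}$$

Here $L$ is a fixed nondegenerate affine mapping, $T$ is smooth, and $T(\cdot,u)$ is a diffeomorphism within $\varepsilon$ of the identity in $C^2$. One change of variables covers all optimal solutions, and a second order growth constant is reduced at most by the factor $(1-\varepsilon)^2$.

## 5. When convexity is enough.

We use the following factorization theorem (see [6]): a real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $B(t)^TB(t)$ for a real matrix polynomial $B$.

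**THEOREM 5.1.** *Let $G$ be smooth and nondegenerate, with nonempty compact convex feasible set $\Phi\subset\mathbb R^m$.*

(i) *If the corank is at most two throughout $\Phi$, in particular if $m\le5$, then $\Phi$ is $C^\infty$-approximable.*

(ii) *If $m\le8$, then $\Phi$ is $C^1$-approximable.*

*Proof.* Let $G$ be reduced at a boundary point $x$. We first show that $\sigma_x\ge0$ on $V_x^+$. Otherwise choose $e$ with $\sigma_x(h,v)<v^TG'_ev<0$. By (2.2) the point $x+th+\frac12t^2e$ is feasible for small $t>0$. But $th+\frac12t^2e$ is not in the tangent cone, which contradicts convexity. By continuity, $\sigma_x\ge0$ also on $M_x\times\mathbb R^k$.

For $k=1$ the SOS condition follows at once. For $k=2$ use coordinates $h=(H,y)$ with $G'_h=H$. If $v\ne0$, then $Hv=0$ means $H=s\tilde v\tilde v^T$ with $\tilde v=(-v_2,v_1)$. After this substitution $\sigma_x$ is a quadratic form in $(s,y)$. It is nonnegative for $s>0$, and hence for all $s$. The coefficients of $s^2$, $sy_i$ and $y_iy_j$ are binary forms in $v$ of degrees $6$, $4$ and $2$.

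Apply the factorization theorem with $v=(1,t)$. Comparing degrees on the diagonal and homogenizing, we obtain

$$\sigma_x=\sum_a\big(s\,c_a(v)+b_a(y,v)\big)^2,$$

with $c_a$ cubic and $b_a$ bilinear. The entries of $H$ are $sv_2^2$, $-sv_1v_2$ and $sv_1^2$, so $s\,c_a(v)$ is bilinear in $(H,v)$. Thus the SOS condition holds. Since nondegeneracy forces $k(k+1)/2\le m$, Theorem 4.1 gives (i).

If $m\le8$, the only other case is $k=3$, with $\dim M_x=m-6\le2$. The tangential form is nonnegative, and the factorization theorem, applied in the variable $h$, makes it a sum of squares. Theorem 4.2 gives (ii). □

In particular, in every dimension, each convex body with smooth boundary is a $C^\infty$ limit of nondegenerate spectrahedra. No positivity of the curvature is required.

Both dimension bounds are sharp, and the examples can even be taken to be spectrahedra. For this we need a lemma, whose proof is the Gaussian integral argument of Quillen [14] (compare [7]).

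**LEMMA 5.2.** *Let $G(x)=A(x)-\sum x_ix_jC_{ij}$, where $A$ is affine, $C_{ij}=C_{ji}\in S^{p\times p}$, and $\sum h_ih_jC_{ij}\succeq\eta\|h\|^2I$ for all $h$ and some $\eta>0$. Then $\{x:G(x)\succeq0\}$ is a spectrahedron.*

*Proof.* Give the real forms of degree $d$ in $u_1,\dots,u_p$ the inner product $\int\phi\bar\psi$, taken with respect to the standard Gaussian measure on $\mathbb C^p$. Then $\partial_a$ is adjoint to multiplication by $u_a$. For $B\in S^{p\times p}$ put $\hat B:=\sum B_{ab}u_a\partial_b$. Its eigenvalues are the sums of $d$ eigenvalues of $B$, with repetition, so $\hat B\succeq0$ iff $B\succeq0$.

The commutation relations give $\langle\hat B\phi,\psi\rangle=\int(u^*Bu-\operatorname{tr}B)\phi\bar\psi$. Using this also for $B=I$, we get

$$\langle\hat B\phi,\psi\rangle=\int\Big(u^*Bu-\frac{\|u\|^2\operatorname{tr}B}{d+p}\Big)\phi\bar\psi.$$

The real matrix $(u^*C_{ij}u)_{ij}$ is at least $\eta\|u\|^2I$. So the block matrix $(\hat C_{ij})$ is positive semidefinite for large $d$, and $\sum x_ix_j\hat C_{ij}=Y(x)^TY(x)$ with $Y$ linear. Hence $G(x)\succeq0$ iff $\begin{pmatrix}\hat A(x)&Y(x)^T\\Y(x)&I\end{pmatrix}\succeq0$. □

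**THEOREM 5.3.** *For every $m\ge6$ there is a nondegenerate, quadratic, matrix concave $G:\mathbb R^m\to S^{3\times3}$ whose feasible set is a nonempty compact spectrahedron but is not $C^{1,1}$-approximable. For $m\ge9$ it can be chosen not $C^1$-approximable.*

*Proof.* Choi [5] proved that the form

$$v^TC(a)v:=\sum_{i=1}^3\big(a_i^2v_i^2+2a_i^2v_{i+1}^2-2a_ia_{i+1}v_iv_{i+1}\big),$$

with indices modulo $3$, is nonnegative but not a sum of squares. Write $x=(H,y)\in S^{3\times3}\times\mathbb R^{m-6}$ and put

$$G(x):=B+H-C(a(x))-\eta\|x\|^2I,$$

where $a(x):=\operatorname{diag}H$ for the first assertion and $a(x):=(y_1,y_2,y_3)$ for the second.

Let $B=0$ and $\eta=0$. In the second case the tangential SOS condition fails at $0$, by Choi's theorem. In the first case suppose that $v^TC(\operatorname{diag}H)v$ is a sum of squares of bilinear forms on $\{Hv=0\}$. Substitute

$$H_{ii}=a_i,\qquad H_{ij}=\frac{a_lv_l^2-a_iv_i^2-a_jv_j^2}{2v_iv_j},\qquad\{i,j,l\}=\{1,2,3\},$$

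which satisfies $Hv=0$. Then $v^TC(a)v$ is a sum of squares of real Laurent polynomials that are linear in $a$ and homogeneous of degree one in $v$. The lowest powers of $v_i$ cannot cancel in a sum of squares, so no negative power occurs. These Laurent polynomials are therefore bilinear, contrary to Choi's theorem. So the SOS condition fails at $0$.

By observation (a), the failure persists for a small $\eta>0$, which we fix. For small $B$ there is a point $x_B\to0$ with $G(x_B)=0$, and there are invertible $A_B\to I$ with $DG(x_B)A_B=DG(0)$. Substituting $A_Bh$ for $h$ and using (a) again, we see that the failure persists at $x_B$.

By Sard's theorem, for almost every $B$ the mapping $G$ is transversal to all manifolds of matrices of fixed rank, and hence is nondegenerate. The feasible set contains $x_B$. It is bounded, since $\operatorname{tr}G\ge0$ implies $3\eta\|x\|^2\le\operatorname{tr}(B+H)$. It is a spectrahedron by Lemma 5.2. Theorems 4.1 and 4.2 complete the proof. □

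These sets thus have both a linear description and a nondegenerate one, but no description that is both. The same lack of a nondegenerate linear description holds for all their images under diffeomorphisms sufficiently close to the identity in the respective topology. We give no bound on the size of the matrices $L_n$, and we do not decide which sets are smooth limits of spectrahedra when degenerate linear descriptions are allowed.
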